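# Semiglobal Robust Control of Nonlinear Quadratic Systems by Periodic Linear Gains with Unconstrained Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memoryless linear law $u=K(t)x$, with periodic $K$, for nonlinear quadratic systems subject to arbitrarily fast norm-bounded uncertainty and bounded-energy disturbances. The inputs are additive and unconstrained, and the input matrix is known. Under an algebraic saturation condition on the known part of the quadratic term, every polytope can be placed in the domain of exponential stability if and only if a periodic gain robustly stabilizes the linearization. If saturation takes one step and the output does not weight the actuated states, then the cost bound and the $\mathcal L_2$-gain given by a linear matrix inequality (LMI) for the linearization are achieved on any prescribed polytope and disturbance energy level. Without saturation, one known quadratic coupling from actuated to unactuated states suffices to attain, up to any tolerance, the performance certified by a smooth strict solution of the cheap-control Hamilton–Jacobi inequality. The stabilization result extends to the Navier–Stokes equations on the two-dimensional torus. At every viscosity, four fixed Fourier actuators semiglobally stabilize every smooth steady state whose linearization they can stabilize.

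## 1 Introduction

This paper asks how much of the state space can be controlled by a linear feedback law when the plant is a nonlinear quadratic system (NQS).

Building on [2], Merola, Cosentino, Colacino and Amato [1] gave LMI conditions under which a constant gain places a given polytope in the domain of exponential stability (DES) of an uncertain NQS, and guarantees a quadratic cost or an $\mathcal L_2$-gain. They regard global stabilization and the optimal cost as largely out of reach, and settle for sufficient conditions on a bounded region. Later work improves scalability [3] or uses polynomial feedback [4], and remains local. The linearization solves the $\mathcal L_2$ problem on an unspecified neighbourhood of the origin [5]. Semiglobal high-gain designs rely on triangular or minimum-phase structure [6].

We keep the law $u=Kx$, with no controller state, and let $K$ be periodic. For additive, unconstrained inputs we prove the following.

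1. For *saturating* NQSs (Definition 1), the linearization alone decides whether every polytope can be placed in the DES (Theorem 1). Periodic linear gains can succeed where every $C^1$ time-invariant state feedback fails (Example 1).
2. Given one known quadratic coupling, periodic linear gains reproduce the state cost and the $\mathcal L_2$-gain of nonlinear cheap-control designs, in the presence of measurable uncertainty and $\mathcal L_2$ disturbances (Theorem 2).
3. If saturation takes one step and the output ignores the actuated states, the quadratic terms can be deleted from the $\mathcal L_2$ design LMI of [1], whatever the polytope and the disturbance energy. If the linear part is known, the resulting LMI is also necessary (Theorem 3).
4. The equivalence in item 1 holds for the Navier–Stokes equations on the two-dimensional torus with four actuators (Theorem 4). The feedback results known to us for such equations are local [7], or use a number of actuators that grows with the data [8, 9].

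The mechanism is that a short excursion of the actuated states makes the plant multiply functions of its own state. Linear gains can thus build any polynomial, and the excursion is too brief for a disturbance to corrupt the product.

Several ingredients have precedents. Time-varying static gains for linear plants are the subject of Brockett's problem [10]. Luo and Miller [11] use linear periodic controllers with memory to obtain near-optimal control of uncertain linear plants. Saturation comes from open-loop controllability theory [12–14], and steering all initial states at once is control on the diffeomorphism group [15]. Conjugating a short free evolution by large impulses is a device of bilinear quantum control [16]. Generating all polynomials from linear operations and one nonlinear operation goes back at least to [17].

Section 2 states the problems and proves the ancillary lemmas. Section 3 contains the main results, and Section 4 concludes.

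*Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $\mathcal L_2$ norm in time, and $\mathrm{symm}(M)=M+M^T$. The letter $c$ denotes positive constants that may change from line to line.

## 2 Problem statement and preliminaries

### 2.1 Uncertain NQSs

Consider
$$\dot x=\Phi_{H(t)}(x)+Bu+B_ww,\qquad \Phi_H(x)=A_Hx+f_H(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and controlled output $Cx$. Here
$$A_H=A+DHE,\qquad f_H(x)_i=x^T(F_i+DHR_i)x,$$
and $H(\cdot)$ is any measurable function with $H^TH\le I$. We write $f=f_0$. This is the model of [1] without bilinear input terms, input uncertainty or input bounds.

Let $\operatorname{rank}B=m<n$. After an orthogonal change of state coordinates and a linear change of input, $B=[I_m\ \ 0]^T$ and $x=(y,z)$, where $y\in\mathbb R^m$ is the actuated part. A superscript $z$ selects the last $n-m$ rows.

**Definition 1.** Let $\mathcal S_0=\operatorname{Im}B$. Given a subspace $\mathcal S_k$, let $\Pi_k$ be the orthogonal projection onto $\mathcal S_k^\perp$. A vector $e\in\mathcal S_k$ is *certain* if $\Pi_kf_H(e)$ does not depend on $H$.

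A *saturation step* consists of certain vectors $e_1,\dots,e_N\in\mathcal S_k$ such that the nonnegative combinations of $v_j=\Pi_kf(e_j)$ form a nonzero linear subspace $\mathcal G_k$. We then set $\mathcal S_{k+1}=\mathcal S_k\oplus\mathcal G_k$. The system is *saturating in $d$ steps* if some sequence of steps gives $\mathcal S_d=\mathbb R^n$.

If the quadratic term is known, every vector is certain. In that case one-step saturation is an open condition, and it occurs whenever $n-m<m(m+1)/2$. Indeed, $\Pi_0f(y,0)$ is a linear function of $yy^T$, and it suffices that this function be onto and vanish at the identity matrix.

Each step has Lipschitz, positively homogeneous functions $c_j$ on $\mathcal G_k$, smooth and positive away from $0$, such that
$$\textstyle\sum_jc_j(\eta)v_j=\eta\qquad(\eta\in\mathcal G_k).\tag{2}$$
To construct them, choose linear forms $l_j$ with $\sum l_j(\eta)v_j=\eta$. Since $-\sum v_j$ is a nonnegative combination of the $v_j$, there is a relation $\sum a_jv_j=0$ with all $a_j>|l_j|$. Put $c_j(\eta)=l_j(\eta)+a_j|\eta|$.

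Every saturating system satisfies the following weaker condition.

**Assumption 1.** There is a certain vector $b\in\mathcal S_0$ with $v:=\Pi_0f(b)\ne0$.

We choose coordinates so that $b$ is the first unit vector.

### 2.2 Problem statement

A *gain* is a piecewise constant matrix function $K(\cdot)$, applied through $u=K(t)x$. A *periodic gain* repeats a gain given on a finite interval, starting at $t=0$. To *coast* is to apply $K=0$.

Let $\mathcal D$ be a polytope with $0$ in its interior.

**Definition 2.** The set $\mathcal D$ lies in the DES of the closed loop if there are $M,\alpha>0$ such that, for $w=0$, all $H(\cdot)$ and all $x(0)=x_0\in\mathcal D$,
$$|x(t)|\le Me^{-\alpha t}|x_0|\qquad(t\ge0).\tag{3}$$

Under a periodic gain, (3) also bounds every cost $\int(x^TQx+u^TRu)\,dt$ by some quadratic form in $x_0$.

The first problem is to achieve (3) on a prescribed $\mathcal D$. The second is to achieve, in addition, a prescribed bound
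$$\|Cx\|^2\le x_0^TPx_0+\gamma^2\|w\|^2\tag{4}$$
for all $x_0\in\mathcal D$, all $H(\cdot)$ and all $\|w\|\le W$. For $w=0$ this is a guaranteed cost, and for $x_0=0$ it is an $\mathcal L_2$-gain bound.

### 2.3 Some ancillary results

**Lemma 1.** Fix $e\in\mathbb R^n$ and $r>0$. There are $c,\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $\tau\le\lambda^{-2}$, $a\in\mathbb R$ and $\rho:=|x_0|+|a|+\|w\|\le r$. Then, for every $H(\cdot)$, the coasting solution starting at $x_0+\lambda ae$ exists on $[0,\tau]$ and satisfies
$$\Big|x(t)-\lambda ae-x_0-\lambda^2a^2\int_0^tf_{H(s)}(e)\,ds\Big|\le c\sqrt\tau\,\rho .\tag{5}$$

*Proof.* The function $\xi=x-\lambda ae$ satisfies
$$\dot\xi=\lambda^2a^2f_H(e)+g+B_ww,\qquad |g|\le c(1+|\xi|)(\lambda|a|+|\xi|).$$
Choose $c_1$, depending on $r$, with $|x_0|+a^2\max_H|f_H(e)|\le c_1\rho$. While $|\xi|\le(c_1+1)\rho$ we have $|g|\le c\lambda\rho$. The integral of $g+B_ww$ is then at most $c(\lambda\tau+\sqrt\tau)\rho\le2c\sqrt\tau\rho$. For large $\lambda$ this is at most $\rho/2$, so the bound on $\xi$ persists up to time $\tau$. ∎

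**Definition 3.** A locally Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ with $\Psi(0)=0$ is *realizable* if, for all $r,\varepsilon>0$, there is a gain on some interval $[0,\tau]$ with the following property. For all $H(\cdot)$, $|x_0|\le r$ and $\|w\|\le r$, the solution exists and
$$|x(\tau)-\Psi(x_0)|+\|x\|\le\varepsilon(|x_0|+\|w\|).\tag{6}$$
The $\mathcal L_2$ norms are taken over $[0,\tau]$.

For a fixed gain, $|\dot x|\le c(|x|+|x|^2+|w|)$. Hence (6) implies
$$\sup_{[0,\tau]}|x(t)|\le c_K(|x_0|+\|w\|),\tag{7}$$
where $c_K$ depends on the gain and on $r,\varepsilon$.

**Lemma 2.**

(i) Compositions of realizable maps are realizable.

(ii) A locally Lipschitz map $\Psi$ is realizable if there are realizable $\Psi_j$ with $\sup_{0<|x|\le r}|\Psi_j(x)-\Psi(x)|/|x|\to0$ for every $r$.

(iii) The linear operations $y_i\leftarrow y_i+l(z)$, $\ y_i\leftarrow y_i+y_j$ $(i\neq j)$ and $y_i\leftarrow0$ are realizable.

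*Proof.* For (i), concatenate the two gains. The intermediate state is $O(|x_0|+\|w\|)$, so (6) applies to the second gain on a larger ball. The first error is multiplied by a Lipschitz constant of the second map. Part (ii) is immediate.

For (iii), apply $K/\tau$ on $[0,\tau]$. In the time $s=t/\tau$ the equation is $x'=BKx+\tau\Phi_H(x)+\tau B_ww$. Gronwall's inequality bounds the left side of (6), with $\Psi=e^{BK}$, by $c\sqrt\tau(|x_0|+\|w\|)$. The first two operations have the form $e^{BK}$. The third is the limit of $y_i\leftarrow e^{-s}y_i$ as $s\to\infty$. ∎

The next lemma is the key step.

**Lemma 3.** Under Assumption 1, the *reset* $(y,z)\mapsto(\psi(z),z)$ is realizable for every $C^1$ map $\psi$ with $\psi(0)=0$.

*Proof.* For a scalar polynomial $\varphi(z)$ with $\varphi(0)=0$, let $S_\varphi(x)=x+\varphi(z)b$. Let $\mathcal W$ be the set of $\varphi$ such that $S_{t\varphi}$ is realizable for all real $t$. By Lemma 2, $\mathcal W$ is a vector space containing the linear forms. We claim that
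$$\varphi\in\mathcal W\ \Longrightarrow\ \varphi^2\partial_v\varphi\in\mathcal W.\tag{8}$$

Apply $S_{\lambda\varphi}$, coast for $\tau=\lambda^{-3}$, and apply $S_{-\lambda\varphi}$. Suppose first that the two maps are applied exactly and instantaneously. Put $a=\varphi(z_0)$ and $\rho=|x_0|+\|w\|$, so that $|a|\le c\rho$. Since $b$ is certain, (5) gives
$$z(\tau)=z_0+\lambda^{-1}a^2v+O(\lambda^{-3/2}\rho),\qquad x(\tau)=x_0+\lambda ab+O(\lambda^{-1}\rho).$$
By Taylor's formula the final state is
$$x(\tau)-\lambda\varphi(z(\tau))\,b=x_0-a^2\,\partial_v\varphi(z_0)\,b+O(\lambda^{-1/2}\rho).$$
While coasting, $|x|\le c\lambda\rho$, so $\|x\|\le c\lambda^{-1/2}\rho$. All constants are uniform in $H(\cdot)$ and for bounded $\rho$.

Now fix $\lambda$ large, and replace $S_{\pm\lambda\varphi}$ by gains satisfying (6) with accuracy $\varepsilon'$. For fixed $\lambda$, the coasting solutions depend on their initial state in a Lipschitz way, uniformly in $H(\cdot)$ and $w$. The additional errors are therefore at most $c_\lambda\varepsilon'\rho$, and we choose $\varepsilon'$ last. Thus $S_{-\varphi^2\partial_v\varphi}$ is realizable. Replacing $\varphi$ by $t\varphi$ multiplies $\varphi^2\partial_v\varphi$ by $t^3$, which takes all real values. This proves (8).

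By (8), $\mathcal W$ is closed under $\varphi\mapsto\partial_v(\varphi^3)$. By polarization it contains $\partial_v(\varphi_1\varphi_2\varphi_3)$ whenever it contains each $\varphi_i$. Take linear coordinates in which $\partial_v=\partial/\partial z_1$. If $p=z_jp'$ is a monomial of degree at least two, then
$$\partial_v(z_1\cdot z_j\cdot p')=(1+\deg_{z_1}p)\,p .$$
By induction on the degree, $\mathcal W$ contains every polynomial vanishing at $0$.

For polynomial $\psi$, first set $y\leftarrow0$. For each $i=2,\dots,m$, apply $S_{\psi_i}$, then $y_i\leftarrow y_i+y_1$, then $y_1\leftarrow0$. Finally apply $S_{\psi_1}$. The general case follows from $C^1$ approximation by polynomials and Lemma 2(ii). ∎

For stabilization a weaker notion suffices.

**Definition 4.** Let $w=0$. A continuous map $\Psi$ is *attainable* if, for every compact set and every $\varepsilon>0$, some gain on a finite interval has the following property. The solutions starting in the set exist, are bounded uniformly in $x_0$ and $H(\cdot)$, and end within $\varepsilon$ of $\Psi(x_0)$.

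Attainable maps are closed under composition and under uniform limits on compact sets. By (7), realizable maps are attainable.

**Lemma 4.** Let $\mathcal S_0\subset\dots\subset\mathcal S_d$, $d\ge1$, be obtained by saturation steps. For every $k\le d$ and every continuous $\psi:\mathcal S_k^\perp\to\mathcal S_k$ with $\psi(0)=0$, the map $x\mapsto\Pi_kx+\psi(\Pi_kx)$ is attainable.

*Proof.* The case $k=0$ follows from Lemma 3 by uniform approximation. Assume the claim for $k$, and write $\zeta=\Pi_kx$.

Let $p\ge0$ be continuous on $\mathcal S_k^\perp$, with $p(0)=0$. Move the state to $\zeta+\lambda\sqrt{p(\zeta)}\,e_j$, coast for the time $\lambda^{-2}$, and apply $\Pi_k$. The first and last operations are attainable by hypothesis. By (5), the result is $\zeta+p(\zeta)v_j+O(1/\lambda)$. Fixing $\lambda$ before the accuracy of the other two operations shows that
$$x\mapsto\zeta+p(\zeta)v_j\tag{9}$$
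is attainable.

Write $\zeta=g+\zeta'$ with $g\in\mathcal G_k$ and $\zeta'\in\mathcal S_{k+1}^\perp$. Let the target function be $\psi(\zeta')=\psi_0(\zeta')+\psi_1(\zeta')$, with components in $\mathcal S_k$ and $\mathcal G_k$. Put $\eta=g-\psi_1(\zeta')$.

Apply (9) with $p=hc_j(-\eta)$ for $j=1,\dots,N$ in turn. This leaves $\zeta'$ unchanged and, by (2), sends $\eta$ to $(1-h)\eta+O(h^2|\eta|)$. Fix $h$ small and iterate. In the limit we attain $x\mapsto\zeta'+\psi_1(\zeta')$. One more use of the hypothesis adds $\psi_0(\zeta')$. ∎

## 3 Main results

### 3.1 Design of stabilizing gains

**Theorem 1.** Let (1) be saturating, in any number of steps. The following are equivalent.

(a) Some periodic gain exponentially stabilizes $\dot x=A_{H(t)}x+Bu$, uniformly in $H(\cdot)$.

(b) For every polytope $\mathcal D$, some periodic gain places $\mathcal D$ in the DES of (1).

If $E=0$, both are equivalent to stabilizability of $(A,B)$. If $(A,B)$ is not stabilizable, no controller of any kind achieves (3) near the origin.

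*Proof.* Assume (a). Choose a multiple $T_0$ of the period over which the linear closed loop contracts by a factor $1/4$. On $[0,T_0]$, the nonlinear and linear solutions differ by $O(|x_0|^2)$, uniformly in $H(\cdot)$. Hence this block of gain halves the norm of every state in some ball $|x|\le\delta$.

Let the ball $|x|\le r$ contain $\mathcal D$. By Lemma 4 with $k=d$, the zero map is attainable, so some gain sends this ball into the ball of radius $\delta$. Its trajectories are uniformly bounded, so Gronwall's inequality gives $|x(t)|\le\Lambda|x_0|$ along them.

Follow this gain by $l$ of the preceding blocks, where $2^{-l}\Lambda\le1/2$, and repeat periodically. Each period halves the norm of every state in the ball of radius $r$. Within a period the state grows by at most a fixed factor. This proves (b).

Conversely, apply (3) to the initial state $sx_0$, divide by $s$, and let $s\to0$. This gives (3) for the linear closed loop, which is (a).

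If $E=0$ and $(A,B)$ is stabilizable, a constant gain gives (a). If $(A,B)$ is not stabilizable, there is a complex vector $g\neq0$ with $g^*A=\sigma g^*$, $\operatorname{Re}\sigma\ge0$ and $g^*B=0$. Along any trajectory with $H=0$ that satisfies (3),
$$g^*x_0=-\int_0^\infty e^{-\sigma t}g^*f(x(t))\,dt=O(|x_0|^2).$$
This cannot hold for all small $x_0$. ∎

**Example 1.** Let $y,z\in\mathbb R^2$ and
$$\dot y=u,\qquad \dot z_1=\tfrac18y_1+y_1^2-y_2^2+z_1^2+2z_2^2,\qquad \dot z_2=y_2-z_2+y_1y_2 .$$
The linearization is controllable. The actuated vectors $(1,0)$, $(0,1)$ and $(1,\pm1)$ give one-step saturation. By Theorem 1, periodic linear gains handle every polytope.

No $C^1$ feedback $u=\kappa(x)$, and in particular no constant gain, places the unit ball in the DES. In the slab $|y_1|<1/4$, the equations $\dot z=0$ read
$$z_2=(1+y_1)y_2,\qquad (y_1+\tfrac1{16})^2+z_1^2+\big(2(1+y_1)^2-1\big)y_2^2=\tfrac1{256}.$$
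They define a smooth two-sphere $\Sigma$ that passes through $0$ and lies in the unit ball. Exponential stability makes the closed-loop Jacobian at $0$ nonsingular, so $0$ is a regular zero of $\kappa|_\Sigma$. A map $\Sigma\to\mathbb R^2$ has degree zero modulo two. Hence $\kappa$ has a second zero on $\Sigma$, which is a second equilibrium.

### 3.2 Design of gains with guaranteed cost and $\mathcal L_2$-performance

When the input is neither bounded nor weighted, nonlinear $\mathcal H_\infty$ theory treats $y$ as the control of the $z$-subsystem [18]. The next theorem implements such designs with a linear law. It also allows time sharing between several of them.

**Theorem 2.** Let Assumption 1 hold. Let $\psi_1,\dots,\psi_N$ be $C^1$ maps vanishing at $0$, and put $x_j(z)=(\psi_j(z),z)$. Let $\theta_j>0$ sum to one. Let $V$ be $C^2$, with $V(0)=0$ and $V(z)\ge c|z|^2$. Suppose that, for some $\gamma,\mu,\beta>0$,
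$$\sum_j\theta_j\max_H\Big\{\nabla V\cdot\Phi_H^z(x_j)+|Cx_j|^2\Big\}+\frac{|(B_w^z)^T\nabla V|^2}{4\gamma^2}\le-\mu|z|^2\tag{10}$$
on $\Omega=\{V\le\beta\}$. Let $\max_{\mathcal D}V(z)+\gamma^2W^2<\beta$.

Then, for every $\varepsilon>0$, some periodic gain places $\mathcal D$ in the DES and ensures
$$\|Cx\|^2\le V(z_0)+\varepsilon|y_0|^2+(\gamma^2+\varepsilon)\|w\|^2\tag{11}$$
for all $x_0\in\mathcal D$, all $\|w\|\le W$ and all $H(\cdot)$. These trajectories are uniformly bounded.

*Proof.* Choose $r\ge W$ so that the ball of radius $r$ contains $\mathcal D$ and the unit neighbourhoods of the compact sets $x_j(\Omega)$. Let $T>0$ be small. One period consists of the following two operations, for $j=1,\dots,N$ in turn:

- the reset to $\psi_j$, realized by Lemma 3 with radius $r$ and accuracy $T^2$;
- coasting for the time $\theta_jT$.

Consider a period that starts at $x_0=(y_0,z_0)$, with $|x_0|\le r$ and $z_0\in\Omega$, and ends at $x_+$. Let $\omega$ be the norm of $w$ over this period. The constants in the following estimates do not depend on $T$. Put
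$$\Delta=T|z_0|+\sqrt T\,\omega+T^2|y_0|,\qquad s^2=T|x_0|^2+\omega^2 .$$

Each reset has error $O(T^2(|x_0|+\omega))=O(\Delta)$, and each coasting interval moves the state by $O(\Delta)$. By induction on $j$,
$$x(t)=x_j(z_0)+O(\Delta)\tag{12}$$
on the $j$-th coasting interval. For small $T$ this error is less than one, so every reset starts in the ball of radius $r$, and $|x_+|\le r$.

On that interval,
$$\dot V+|Cx|^2=\nabla V(z_0)\cdot\big(\Phi_H^z(x_j(z_0))+B_w^zw\big)+|Cx_j(z_0)|^2+O\big(\Delta(|z_0|+\Delta+|w|)\big).$$
Since $\Delta\le c\sqrt T s$ and $|z_0|\le s/\sqrt T$, the remainder integrates to $O(Ts^2)$.

The exact resets leave $z$ unchanged. By (6), their realizations contribute $O(T^2(|x_0|+\omega)^2)=O(Ts^2)$ both to the change of $V$ and to $\int|Cx|^2$. The total coasting time is $T$, so Young's inequality and (10) give
$$V(z_+)-V(z_0)+\int|Cx|^2\le-\mu T|z_0|^2+\gamma^2\omega^2+c\,(T^2|x_0|^2+T\omega^2).$$

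By (12), $|y_+|^2\le c(|z_0|^2+T\omega^2+T^4|y_0|^2)$. Put $\hat V(x)=V(z)+T^{3/2}|y|^2$. For small $T$,
$$\hat V(x_+)-\hat V(x_0)+\int|Cx|^2\le-\tfrac12T^{3/2}|x_0|^2+(\gamma^2+cT)\,\omega^2.\tag{13}$$

Take $T$ so small that $\max_{\mathcal D}V+T^{3/2}r^2+(\gamma^2+cT)W^2\le\beta$. Summing (13) shows inductively that every period starts with $z\in\Omega$. It also gives (11) once $T^{3/2}\le\varepsilon$ and $cT\le\varepsilon$.

For fixed $T$, the function $\hat V$ is comparable to $|x|^2$ on the set considered. Thus (13) gives geometric decay from period to period when $w=0$. Within each period the state is controlled by (7) and (12). ∎

**Remark 1.** Let $S$ be a $C^2$ function with $S(0)=0$, $S\ge c|x|^2$ and positive definite Hessian in $y$. Suppose that an arbitrary nonlinear state feedback satisfies
$$\dot S+|Cx|^2\le\gamma^2|w|^2-\mu|x|^2\qquad\text{on }\{S\le\beta\},\text{ for all }H\text{ and }w.$$
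Then $V=\min_yS$ and its minimizer $\psi_1$ satisfy (10) with $N=1$, because $\nabla_yS=0$ at the minimizer. Theorem 2 therefore recovers the performance of every such nonlinear design.

With one-step saturation, the Hamilton–Jacobi inequality need not be solved at all.

**Theorem 3.** Let (1) be saturating in one step, and let $CB=0$. Suppose that $X>0$, $Y$ and $\epsilon_1>0$ satisfy
$$\begin{pmatrix}\mathrm{symm}(AX+BY)+\epsilon_1DD^T+\gamma^{-2}B_wB_w^T&XE^T&XC^T\\ EX&-\epsilon_1I&0\\ CX&0&-I\end{pmatrix}<0.\tag{14}$$
Then, for every polytope $\mathcal D$ and every $W$, some periodic gain places $\mathcal D$ in the DES and achieves (4) with $P=X^{-1}$.

Conversely, let $E=0$. Suppose that a periodic gain achieves (3) near the origin, and that $\|Cx\|\le\gamma_1\|w\|$ from rest for all small $w$, where $\gamma_1<\gamma$. Then (14) is feasible.

*Proof.* Put $K=YX^{-1}$. By Schur complements and the bound $\mathrm{symm}(DHEX)\le\epsilon_1DD^T+\epsilon_1^{-1}XE^TEX$,
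$$\mathrm{symm}\big(P(A_H+BK)\big)+C^TC+\gamma^{-2}PB_wB_w^TP<0\qquad\text{for all }H.$$
By compactness this remains true with $P$ replaced by $\tilde P=(1-\eta)P$ and $\gamma$ replaced by some $\tilde\gamma<\gamma$, for a small $\eta>0$.

Let $V(z)=\min_yx^T\tilde Px$, with minimizer $y=Lz$. At $x=(Lz,z)$ we have $2\tilde Px=(0,\nabla V)$, so the term containing $BK$ vanishes. Hence, for some $\mu>0$, some constant $c_2$ and all $H$,
$$\nabla V\cdot\Phi^z_H(Lz,z)+|Cx|^2+\frac{|(B_w^z)^T\nabla V|^2}{4\tilde\gamma^2}\le-3\mu|z|^2+c_2|z|^3 .$$

Take $e_j$, $v_j$ and $c_j$ from the saturation step, and define
$$\varphi_j(z)=|z|\sqrt{M\,c_j(-z)} .$$
These functions are $C^1$, since they are smooth away from $0$ and homogeneous of degree $3/2$. By (2),
$$\textstyle\sum_j\varphi_j^2v_j=-M|z|^2z .$$
Fix $M$ so large that $c_2|z|^3\le\mu|z|^2+2M|z|^2V(z)$ for all $z$. Fix $\beta>\max_{\mathcal D}V+\gamma^2W^2$.

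Use the map $\psi_0=Lz$ with weight $1-N\theta$, and the maps $\psi_j=Lz+\theta^{-1/2}\varphi_je_j$ with weight $\theta$ each. Because $e_j$ is certain,
$$\theta\,\Phi_H^z(x_j)=\varphi_j^2v_j+O(\sqrt\theta\,|z|)\qquad(j\ge1),$$
uniformly in $H$ and on $\{V\le\beta\}$. Because $CB=0$, the output $Cx_j$ does not depend on $j$. The left side of (10), with $\tilde\gamma$ in place of $\gamma$, is therefore at most
$$-3\mu|z|^2+c_2|z|^3-2M|z|^2V(z)+O(\sqrt\theta\,|z|^2).$$
For small $\theta$ this is at most $-\mu|z|^2$. Theorem 2 with $\varepsilon\le\min\{\eta\lambda_{\min}(P),\gamma^2-\tilde\gamma^2\}$ gives (4).

For the converse, scale $x_0$ and $w$ to zero. The linearized closed loop is then exponentially stable, with $\mathcal L_2$-gain at most $\gamma_1$. Its responses from rest satisfy $\|x\|+\|u\|\le c\|w\|$. For small $\eta>0$ there is thus $\gamma_2<\gamma$ with
$$\|Cx\|^2+\eta\|x\|^2+\eta\|u\|^2\le\gamma_2^2\|w\|^2 .$$
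By the state-feedback $\mathcal H_\infty$ theorem [19, Ch. 4], if a causal controller achieves this bound, then
$$A^TP+PA+C^TC+\eta I-P\big(\eta^{-1}BB^T-\gamma^{-2}B_wB_w^T\big)P=0$$
has a solution $P>0$. Then (14) holds with $X=P^{-1}$, $Y=-\eta^{-1}B^T$ and $\epsilon_1$ small. ∎

Under the hypotheses of Theorem 3 with $E=0$, the infimal $\mathcal L_2$-gain over periodic gains is therefore the $\mathcal H_\infty$ optimum of the linearization. It does not depend on the polytope or on the disturbance energy.

### 3.3 Extension to the Navier–Stokes equations

On the torus $(\mathbb R/2\pi\mathbb Z)^2$, with coordinates $s=(s_1,s_2)$, consider the vorticity equation
$$\partial_t\Omega+\mathcal K\Omega\cdot\nabla\Omega=\nu\Delta\Omega+h+u,\qquad \mathcal K=\nabla^\perp\Delta^{-1}.$$
In this subsection $\Delta$ is the Laplacian and $\Omega$ is the vorticity. The control takes values in the four-dimensional space used in [20],
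$$\mathcal S_0=\operatorname{span}\{\cos s_1,\ \sin s_1,\ \cos(s_1+s_2),\ \sin(s_1+s_2)\}.$$

Let $\Omega_*$ be a smooth steady state for $u=0$. The deviation $x=\Omega-\Omega_*$ lies in the space of mean-zero $L^2$ functions, with norm $|\cdot|$. It solves $\dot x=Ax+f(x)+u$, where
$$Ax=\nu\Delta x-\mathcal K\Omega_*\cdot\nabla x-\mathcal Kx\cdot\nabla\Omega_*,\qquad f(x)=-\mathcal Kx\cdot\nabla x .$$
Gains take values in $\mathcal S_0$ and are required to read only finitely many Fourier coefficients.

We use the standard two-dimensional theory [21]. Under any gain, solutions are global and unique, depend continuously on $x_0$, and satisfy the energy identity. Coasting for a positive time maps bounded sets to precompact sets. Moreover, for smooth $g$,
$$\langle f(x),x\rangle=0,\qquad\langle Ax,x\rangle\le-\nu|\nabla x|^2+c|x|^2,\qquad|\langle f(x),g\rangle|\le c_g|x|^2 .\tag{15}$$

**Theorem 4.** For every $\nu>0$ and every smooth steady state, the following are equivalent.

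(a) No eigenfunction of $A^*$ whose eigenvalue has nonnegative real part is orthogonal to $\mathcal S_0$.

(b) For every $r>0$, some periodic gain achieves (3) for all $|x_0|\le r$.

If (a) fails, no controller with values in $\mathcal S_0$ achieves (3) near $\Omega_*$.

*Proof.* The last statement, and with it the implication (b)⇒(a), follows as in Theorem 1. The eigenfunctions of $A^*$ are smooth, so (15) applies to them.

Assume (a). We use Definition 4 with compact subsets of the state space. The end map of every gain is continuous, so attainable maps are again closed under composition and under uniform limits on compact sets.

*Step 1: two limits.* We use the following observation. Suppose that $\eta$ ranges over a compact set, that $\xi-\eta$ tends to zero against each smooth test function, and that $|\xi|^2\le|\eta|^2+o(1)$, all uniformly. Then $|\xi-\eta|\to0$ uniformly, because
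$$|\xi-\eta|^2=|\xi|^2-|\eta|^2-2\langle\xi-\eta,\eta\rangle .$$

First apply $K/\tau$ on $[0,\tau]$. By (15), $|x|$ stays bounded. The finitely many modes that $K$ reads or drives follow $e^{tK/\tau}x_0$ up to $O(\tau)$, and each other mode changes by $O(\tau)$. The energy identity then gives $|x(\tau)|^2\le|e^Kx_0|^2+O(\tau)$. Hence $e^K$ is attainable, and so are the operations of Lemma 2(iii) with $l$ reading finitely many modes.

Next, let $e$ be a trigonometric polynomial, let $a$ be bounded, and let $x_0$ range over a compact set. Coast from $x_0+\lambda ae$ for a time $\tau\le\lambda^{-2}$. Then $\xi=x-\lambda ae$ solves $\dot\xi=\lambda^2a^2f(e)+q$, where
$$q=A\xi+\lambda aAe-\lambda a\,(\mathcal Ke\cdot\nabla\xi+\mathcal K\xi\cdot\nabla e)+f(\xi).$$
By (15) and $\langle\mathcal Ke\cdot\nabla\xi,\xi\rangle=0$,
$$\langle q,\xi\rangle\le c\lambda(1+|\xi|^2),\qquad|\langle q,g\rangle|\le c_g\lambda(1+|\xi|^2).$$
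So $\xi$ is bounded on $[0,\tau]$. With $\eta(t)=x_0+t\lambda^2a^2f(e)$, it follows that
$$\langle\xi(t)-\eta(t),g\rangle=O(\lambda\tau)\qquad\text{for every smooth }g.\tag{16}$$
Inserting (16), with $g=f(e)$, into the energy identity for $\xi$ gives $|\xi(\tau)|^2\le|\eta(\tau)|^2+O(\lambda\tau)$. Therefore
$$|\xi(\tau)-\eta(\tau)|\to0\qquad\text{uniformly as }\lambda\to\infty.\tag{17}$$

*Step 2: saturation.* Let $e=\cos(j\cdot s+\alpha)$ and $e'=\cos(k\cdot s+\alpha')$. Then $f(e)=f(e')=0$ and
$$f(e\pm e')=\pm(j^\perp\cdot k)\big(|j|^{-2}-|k|^{-2}\big)\sin(j\cdot s+\alpha)\sin(k\cdot s+\alpha').$$
If $j$ and $k$ are not parallel and have different lengths, one saturation step therefore adds the sines and cosines with wave vectors $j\pm k$.

From $(1,0)$ and $(1,1)$ we obtain $(0,1)$. Unit steps in both coordinate directions are then allowed from every $k$ with $k_1k_2\ne0$. They fill the first quadrant and the adjacent axes. The step from $(2,0)$ to $(2,-1)$ is also allowed, and it opens the fourth quadrant. Since $k$ and $-k$ give the same modes, we obtain a chain $\mathcal S_0\subset\mathcal S_1\subset\cdots$ whose union contains every mean-zero trigonometric polynomial.

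*Step 3: Lemma 4 remains valid.* Step 2 provides a unit vector $b\in\mathcal S_0$ for which $v=\Pi_0f(b)$ is a nonzero trigonometric polynomial. Let $\varphi$ be a polynomial in finitely many Fourier coefficients of $\Pi_0x$, with $\varphi(0)=0$. Applying $S_{\lambda\varphi}$, coasting for $\tau=\lambda^{-3}$ and applying $S_{-\lambda\varphi}$ produces
$$\xi(\tau)+\lambda\big(\varphi(x_0)-\varphi(\xi(\tau))\big)b .$$
By (17), $\xi(\tau)\to x_0$. By (16), whose error is now $O(\lambda^{-2})$, the coefficient of $b$ tends to $-\varphi^2\partial_v\varphi(x_0)$.

Thus (8) holds with "attainable" in place of "realizable". The algebraic part of Lemma 3 then gives all polynomial resets. The Stone–Weierstrass theorem on compact sets gives the case $k=0$ of Lemma 4. The induction in that lemma is unchanged, with (17) in place of (5). In particular, every $\Pi_k$ is attainable.

*Step 4: the periodic gain.* The operator $A$ generates an analytic semigroup and has compact resolvent. For such operators, (a) implies that $A+K_0$ is exponentially stable for some bounded $K_0$ with values in $\mathcal S_0$ [22]. As $K_0$ has finite rank, its truncations to finitely many Fourier coefficients converge in operator norm. We may therefore assume that $K_0$ is a gain.

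Choose $T_0$ such that $e^{T_0(A+K_0)}$ has norm at most $1/4$. Let $\chi$ be the difference between the nonlinear and linear solutions under $K_0$. Since $|\langle f(x),\chi\rangle|\le c|x||\nabla x||\nabla\chi|$, the energy estimates give $|\chi(T_0)|\le c|x_0|^2$. This block of gain therefore halves the norm on some ball $|x|\le\delta$.

Now coast for unit time, which sends the ball of radius $r$ into a compact set. On that set, $|\Pi_kx|\le\delta/2$ for some $k$. Attain $\Pi_k$ there with accuracy $\delta/2$. By (15), $|x(t)|\le\Lambda|x_0|$ during these two phases. Append $l$ blocks of $K_0$, with $2^{-l}\Lambda\le1/2$, and conclude as in Theorem 1. ∎

Condition (a) holds automatically for a linearly stable steady state, however small its uncontrolled basin of attraction. The actuators are fixed, but the number of measured Fourier coefficients depends on $\nu$, $\Omega_*$ and $r$.

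## 4 Conclusions

For saturating NQSs with additive, unconstrained inputs, semiglobal stabilization by the memoryless linear law $u=K(t)x$ is decided by the linearization. The same holds for the Navier–Stokes equations on the two-dimensional torus with four actuators. With one-step saturation and an output that ignores the actuated states, a single LMI for the linearization delivers its cost bound and $\mathcal L_2$-gain on any prescribed operating region.

These are existence results. The gains are very large, they depend on the region, and the periodic schedule starts at the initial time. We do not treat the input bounds, input uncertainty and bilinear input terms of [1], nor measurement noise, nor optimality for a cost that weights the input. How the required gain grows with the size of the region remains open.
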